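# On the Encoding Dimension of Recurrent Networks with Few Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hammer proved that a recurrent network with a continuous transition function needs a number of context neurons growing linearly with the input length in order to approximate all continuous functions on real valued sequences in the maximum norm. We show that one neuron with the perceptron activation removes this growth. For labels in a compact set of covering dimension $d\ge1$, one perceptron and $2d-1$ context neurons suffice for every length bound and every accuracy, provided that the number of continuous hidden neurons is unrestricted. For some label set of dimension $d$ and all large length bounds, $2d-1$ is the exact minimum.

For label sets in $\mathbb R^m$ with nonempty interior, we determine the necessary number of context neurons up to a factor of two and an additive one, for any number of perceptrons and for trees as well as sequences. For long sequences and one perceptron it lies between $4(m-1)/3$ and $2m-1$. For binary trees and $m\ge 2$ it is exponential in the height without perceptrons, linear with one, and bounded with two.

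**Keywords:** Recurrent neural networks, folding networks, encoding dimension, perceptron activation, Borsuk–Ulam theorem

## 1 Introduction

A recurrent network sees each entry of its input once. Whatever it needs later has to pass through its context neurons, whose number is called the encoding dimension. How large this number must be depends on the kind of approximation required.

For approximation in probability, one context neuron is enough [8](Theorem 3). The network rounds each label to a finite alphabet and stores the resulting word in one real number. Continuous rounding fails near the boundaries of the cells, but these labels have small probability.

For approximation in the maximum norm, no label may be neglected. Hammer [8](Theorem 7) deduced from the Borsuk–Ulam theorem that the encoding dimension then grows linearly with the input length, if the transition function is continuous and the label set has interior points. For folding networks, which process trees, it grows exponentially with the height [9]. A comparable obstruction holds for continuous networks on sets [19]. Thus a continuous network can do little better than store its whole input.

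Here we ask how much discontinuity is needed to do better. We allow arbitrarily many continuous neurons in the transition function, but only a few perceptrons, i.e. neurons with a threshold activation. The answer is that a single perceptron makes the encoding dimension for sequences independent of both the length and the accuracy. Roughly speaking, one binary decision can halve the dimension of everything stored so far. We prove that it cannot do more.

Discontinuous decisions have been studied as a resource before. Smale [15] counted the branchings of an algorithm by topological means, and threshold units can lower the minimum width of deep feedforward networks [13]. Closest to our question is the work of Krieg, Novak, and Ullrich [11], who recover a vector in $\mathbb R^m$ to any accuracy from about $\log_2 m$ adaptive continuous measurements. Ullrich [18] gives a Borsuk–Ulam theorem for such measurements. In that model the whole vector remains accessible and memory is not restricted. Applied to each label, the method of [11] gives encoding dimension one with $\lceil\log_2(m+1)\rceil$ perceptrons. With fewer perceptrons a label cannot be rounded completely, and the remainders accumulate. Our construction therefore compresses the old context again in every step. The geometry of one compression is the local join of Gromov [7] and of Balitskiy and Berdnikov [2]. For the lower bounds we adapt Gromov's argument on fibers, see [2](Theorem 2.1), and use an Euler class computed by Crabb [4] as well as the van Kampen obstruction [10].

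The paper is arranged as follows. After the definitions we construct the approximating networks. Next we prove lower bounds for label sets with interior points and obtain three regimes of growth. Then we exhibit label sets on which the upper bound for long sequences is exact for one perceptron, and exact up to one context neuron for any larger number. We end with open questions.

## 2 Definition

Throughout, $\|\cdot\|$ is the maximum norm and $\dim$ is the covering dimension. In a **feedforward network** the neurons form an acyclic graph, and every neuron other than an input applies its activation function to an affine combination of its predecessors. A **perceptron** outputs $1$ if this argument is nonnegative and $0$ otherwise.

A network has **type** $\kappa=(k_1,\dots,k_L)$ if all neurons other than the perceptrons have continuous activations and the perceptrons can be divided into groups $1,\dots,L$ as follows: group $i$ has at most $k_i$ members, and every directed path from one perceptron to another leads to a later group. We always write

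$$K=\prod_{i=1}^L(k_i+1).$$

Continuous networks have $L=0$ and $K=1$. One layer of $k$ perceptrons gives $K=k+1$. Every arrangement of $k$ perceptrons has type $(1,\dots,1)$, for which $K=2^k$.

Fix a nonempty compact label set $B\subset\mathbb R^m$ and a fan-out $r\ge1$. A **tree** is either the empty tree $\bot$, of height $0$, or an expression $a(\tau_1,\dots,\tau_r)$ with $a\in B$ and trees $\tau_i$. The height of the latter exceeds the largest height of the $\tau_i$ by one. For $r=1$ trees are sequences, the root being the last entry. The distance of two trees of equal shape is the largest distance of corresponding labels. Trees of different shapes have infinite distance. The set $\mathcal T_T$ of trees of height at most $T$ is compact.

**Definition 1** *For $g:\mathbb R^{m+rl}\to\mathbb R^l$ and $y\in\mathbb R^l$, the code of a tree is given by*

$$\tilde g_y(\bot)=y,\qquad \tilde g_y(a(\tau_1,\dots,\tau_r))=g(a,\tilde g_y(\tau_1),\dots,\tilde g_y(\tau_r)).$$

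*The number $l$ is the **encoding dimension**. Given $B$, $r$, and $\kappa$, let $\ell(T)$ be the least $l\ge1$ with the following property. For every $p$, every continuous $f:\mathcal T_T\to\mathbb R^p$, and every $\epsilon>0$ there are a network $g$ of type $\kappa$ with encoding dimension $l$, an initial context $y$, and a feedforward network $h$ such that $\|h\circ\tilde g_y-f\|<\epsilon$ on $\mathcal T_T$.*

As in [8], the weights and the number of continuous hidden neurons may depend on $f$, $T$, and $\epsilon$.

We identify a complete tree of height $T$ with the vector $x\in\mathbb R^N$ of its labels. We say that $\tilde g_y$ **separates at distance $\delta$** if any two such trees at distance at least $\delta$ have different codes. This is necessary for approximating $f(x)=x$ with error less than $\delta/2$. Our lower bounds use nothing else, so they hold for arbitrary mappings $h$.

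For infinite $B$ they also hold for real valued $f$ if the height is increased by one. This follows from the selection device of [8](Theorem 7): take distinct labels $a_1,\dots,a_N$ and a continuous $f$ with $f(a_i(x,\bot,\dots,\bot))=x_i$. Approximating this function forces the same separation.

All bounds are expressed through the recursion

$$D_0=0,\qquad n_t=d+rD_{t-1},\qquad D_t=\lfloor n_t/K\rfloor, \tag{1}$$

where $d$ is the dimension of the labels. The sequence $D_t$ is nondecreasing. If $K>r$ and $d\ge r$, then

$$D_t\le D_\infty:=\left\lfloor\frac{d-r}{K-r}\right\rfloor,\quad\text{with equality for }t\ge D_\infty. \tag{2}$$

Indeed, the monotone map $x\mapsto\lfloor(d+rx)/K\rfloor$ increases an integer $x$ exactly if $x\le(d-K)/(K-r)$, i.e. if $x<D_\infty$.

We use two standard facts.

- If $\sigma$ is continuous and not a polynomial, then networks with one hidden layer of activation $\sigma$ and linear outputs approximate every continuous function on a compact subset of a Euclidean space uniformly [12].
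- If $X$ is a compact subset of a Euclidean space with $\dim X\le n$, then every open cover of $X$ has a finite refinement which consists of $n+1$ families, each made of pairwise disjoint sets. This is Ostrand's theorem [6]. By shrinking and thickening, the sets can be chosen closed, or open in the surrounding space.

## 3 Approximation with few perceptrons

We begin with the role of a perceptron in the two smallest cases.

**Example:** Cover $[0,1]$ by short overlapping intervals, colored alternately red and blue, so that intervals of equal color have disjoint closures. On the union of the red intervals, the number of the interval is a continuous function of the point. The same holds for blue. One perceptron can choose a color which covers the label, and continuous neurons can then round the label.

Labels in $[0,1]^2$ need three colors, so one decision does not suffice for rounding. Suppose, however, that the context lies on a graph. Context and label together then form a space of dimension three, which needs four colors. The perceptron chooses either the first two colors or the last two. A point lies in at most two sets of the chosen colors, so it can be mapped continuously to an edge of their intersection graph. Hence the new context lies on a graph again. $\square$

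The general construction follows this pattern. It must also control the errors of the networks and use one transition function for all steps.

**Theorem 2** *Assume $\dim B\le d$. Then*

$$\ell(T)\le 2D_T+1.$$

*Apart from the perceptrons of $g$ and the linear outputs of $g$ and $h$, all neurons can be given any prescribed continuous nonpolynomial activation function $\sigma$.*

**Proof:** Trees of height $t$ will be encoded near a polyhedron $Q_t$ of dimension at most $D_t$. Each vertex $v$ stands for a prototype tree $\tau_v$, and the code of a tree is nearly a convex combination of vertices whose prototypes are close to that tree.

Put $l=2D_T+1$. Choose $\delta>0$ such that the values of $f$ on trees at distance less than $\delta$ differ by less than $\epsilon/3$. All vertices will be distinct points on the curve $s\mapsto(s,s^2,\dots,s^l)$, and each will have a level in $\{0,\dots,T\}$. Let $Q_t$ be the union of the simplices spanned by at most $D_t+1$ vertices of level $t$. Put $P_t=Q_0\cup\dots\cup Q_t$ and $P_{-1}=\emptyset$.

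Any $2D_T+2$ points of the curve are affinely independent. Hence these simplices form a simplicial complex, the $Q_t$ are disjoint, and the barycentric coordinates $b_v$ are continuous on $P_T$. The compact sets

$$C_v=\{q: b_v(q)\ge 1/(D_T+1)\},$$

where $v$ has level $t$, are contained in $Q_t$ and cover it.

*The vertices.* Level $0$ has one vertex $y$, with prototype $\bot$. Assume the levels below $t$ have been constructed. Choose $\eta_t>0$ such that, for all vertices $v$ constructed so far,

$$q\in P_{t-1},\quad \operatorname{dist}(q,C_v)<2\eta_t\quad\Longrightarrow\quad b_v(q)>0. \tag{3}$$

The set $X_t=B\times(P_{t-1}^r\setminus P_{t-2}^r)$ is a finite union of products of $B$ with polyhedra. It is compact and has dimension at most $n_t$. It is covered by the open sets

$$\{(a',z_1,\dots,z_r):\ \|a'-a\|<\delta,\ \operatorname{dist}(z_i,C_{v_i})<\eta_t\text{ for all }i\}, \tag{4}$$

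where $a\in B$ and the largest level among $v_1,\dots,v_r$ is $t-1$.

Take a finite open refinement $\mathcal U_t$ consisting of $n_t+1$ families of disjoint sets. Since $n_t+1\le K(D_t+1)$, we can distribute these families over $K$ classes with at most $D_t+1$ families each. For every $U\in\mathcal U_t$ create a vertex $v_U$ of level $t$. Fix a set (4) containing $U$, and give $v_U$ the prototype $a(\tau_{v_1},\dots,\tau_{v_r})$.

*The output and the tolerance.* Let $h$ be a network with activation $\sigma$ which approximates $q\mapsto\sum_v b_v(q)f(\tau_v)$ on $P_T$ with error less than $\epsilon/3$. Choose $0<\eta\le\min_t\eta_t$ so small that the following hold:

- $\|h(z)-h(q)\|<\epsilon/3$ whenever $q\in P_T$ and $\|z-q\|\le\eta$;
- the closed $\eta$-neighborhoods $X_t'$ of the sets $X_t$ are disjoint, and $\mathcal U_t$ covers $X_t'$.

On each $X_t'$ take a partition of unity $(\rho_U)$ subordinate to $\mathcal U_t$. For a class $c$ put

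$$\lambda_c(x)=\sum_{U\text{ in class }c}\rho_U(x),\qquad \psi_c(x)=\frac1{\lambda_c(x)}\sum_{U\text{ in class }c}\rho_U(x)\,v_U .$$

The $\lambda_c$ are continuous on $X'=\bigcup_tX_t'$ and sum to one. The map $\psi_c$ is defined and continuous where $\lambda_c>0$. A point lies in at most $D_t+1$ sets of one class, so $\psi_c(x)\in Q_t$ for $x\in X_t'$.

*The perceptrons.* We select a class $c$ with $\lambda_c(x)\ge1/(2K)$. For $L=0$ there is nothing to do. Otherwise name the classes by the words $c_1\dots c_L$ with $0\le c_i\le k_i$. For a prefix $\alpha$, let $\Lambda_\alpha$ be the maximum of the $\lambda_c$ over all $c$ beginning with $\alpha$. Put $\gamma=1/(4KL)$.

Assume the first $i-1$ groups have determined a prefix $\alpha=c_1\dots c_{i-1}$ with

$$\Lambda_\alpha(x)\ge1/K-(2i-2)\gamma.$$

This holds for $i=1$. Perceptron $j$ of group $i$, where $1\le j\le k_i$, receives an argument which differs by less than $\gamma$ from

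$$\Lambda_{\alpha j}(x)-1/K+(2i-1)\gamma .$$

This expression is a continuous function of $x\in X'$ and of the finitely many possible outputs of the earlier perceptrons. Hence a layer with activation $\sigma$ can supply the argument.

Let $c_i$ be the least $j$ whose perceptron outputs $1$, and let $c_i=0$ if there is none. In the first case $\Lambda_{\alpha c_i}(x)>1/K-2i\gamma$. In the second case $\Lambda_{\alpha j}(x)<\Lambda_\alpha(x)$ for all $j\ge1$, so $\Lambda_{\alpha0}(x)=\Lambda_\alpha(x)$. Thus the assumption holds for the next group. After $L$ groups we have $\lambda_c(x)\ge 1/(2K)$.

Write $c(\beta)$ for the class selected by a vector $\beta$ of perceptron outputs. The map $(x,\beta)\mapsto\psi_{c(\beta)}(x)$ is continuous on the compact set where $\lambda_{c(\beta)}(x)\ge1/(2K)$. We approximate it within $\eta$ by one more layer with activation $\sigma$ and linear outputs. This completes a network $g$ of type $\kappa$.

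*Correctness.* We show by induction that every tree $\tau$ of height $t\le T$ has a point $q\in Q_t$ such that

$$\|\tilde g_y(\tau)-q\|\le\eta,\qquad \operatorname{dist}(\tau,\tau_v)<\delta\ \text{ whenever }b_v(q)>0. \tag{5}$$

For $\bot$ take $q=y$. Let $\tau=a'(\tau_1,\dots,\tau_r)$, and let $q_i$ be the point belonging to $\tau_i$. Then $(a',q_1,\dots,q_r)\in X_t$, and therefore

$$x=(a',\tilde g_y(\tau_1),\dots,\tilde g_y(\tau_r))\in X_t'.$$

Put $q=\psi_c(x)$ for the selected class $c$. The first part of (5) holds by construction.

If $b_{v_U}(q)>0$, then $x$ lies in $U$ and hence in the set (4) fixed for $U$. It follows that $\|a'-a\|<\delta$ and $\operatorname{dist}(q_i,C_{v_i})<2\eta_t$. By (3) we have $b_{v_i}(q_i)>0$, so $\operatorname{dist}(\tau_i,\tau_{v_i})<\delta$ by induction. This proves the second part.

Finally, (5) implies that $\sum_vb_v(q)f(\tau_v)$ differs from $f(\tau)$ by less than $\epsilon/3$. The choice of $h$ and $\eta$ gives $\|h(\tilde g_y(\tau))-f(\tau)\|<\epsilon$. $\square$

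Together with (2), this yields a bound which does not involve the length.

**Corollary 3** *Assume $r=1$, $K\ge2$, and $\dim B\le d$ with $d\ge1$. Then for every $T$*

$$\ell(T)\le2\left\lfloor\frac{d-1}{K-1}\right\rfloor+1 .$$

*In particular, one perceptron and $2d-1$ context neurons suffice.*

Thus the continuity assumption in [8](Theorem 7) cannot be relaxed by even one neuron. That theorem also shows that a steep sigmoid cannot take the place of the perceptron.

## 4 Lower bounds for label sets with interior points

We now show that (1) describes a real obstruction. The first step replaces the perceptrons by a cover with $K$ closed sets. Some care is needed, since the regions on which the perceptrons are constant need not be closed and may be more than $K$ in number.

Let $X$ be a compact metric space, let $u:X\to\mathbb R^{m+rl}$ be continuous, and let $g$ have type $\kappa$. A closed set $Z\subset X$ is **quiet** if every perceptron of $g$ has constant output on $u(Z)$. On a quiet set, $g\circ u$ is continuous. A family of closed subsets of $X$ is **admissible** if

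1. closed subsets of members are members,
2. every member has a closed neighborhood in $X$ which is a member,
3. the union of two disjoint members is a member.

**Lemma 4** *If an admissible family contains all quiet sets, then $X$ is covered by the interiors of $K$ of its members.*

**Proof:** Put $K_i=\prod_{j>i}(k_j+1)$. We show for $i=L,\dots,0$ that every closed set on which groups $1,\dots,i$ are constant is a union of $K_i$ members. For $i=L$ this is the assumption.

Suppose the claim holds for some $i\ge1$, and let groups $1,\dots,i-1$ be constant on the closed set $Z$. The arguments of the perceptrons of group $i$ define a continuous map $\varphi:Z\to\mathbb R^{k_i}$. Every fiber of $\varphi$ is a union of $K_i$ members. By properties 1 and 2, compactness, and Lebesgue's number lemma, the same is true of $\varphi^{-1}(C)$ for every closed $C\subset\varphi(Z)$ of sufficiently small diameter.

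Cover $\varphi(Z)$ by $k_i+1$ finite families of disjoint sets $C$ of this kind. By property 3, the preimage of the union of one family is a union of $K_i$ members. Hence $Z$ is a union of $(k_i+1)K_i=K_{i-1}$ members.

The case $i=0$ and property 2 give the lemma. $\square$

Next we need a notion of size which adds up under products. We use Čech cohomology with coefficients in $\mathbb F_2$. It satisfies excision and the Künneth formula for compact pairs. It is also continuous: a class which vanishes on a compact pair vanishes on a sufficiently small neighborhood of that pair [17].

Let $J=[-1,1]$. For a set $A$ of coordinates of $J^N$, let $\partial_A$ consist of the points with $|x_i|=1$ for some $i\in A$. Let $\mu_A$ be the generator of $H^{|A|}(J^N,\partial_A)$. It is the product of the classes $\mu_{\{i\}}$ with $i\in A$. A compact set $Y\subset J^N$ **spans $n$ coordinates** if, for some $A$ with $|A|=n$, the restriction of $\mu_A$ to $(Y,Y\cap\partial_A)$ is not zero.

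Every nonempty compact set spans $0$ coordinates, and $J^m$ spans $m$. If $Y$ spans $n$ and $Y'$ spans $n'$ coordinates, then $Y\times Y'$ spans $n+n'$ by the Künneth formula.

**Lemma 5** *If $X\subset J^N$ spans $n$ coordinates, then some quiet subset of $X$ spans $\lfloor n/K\rfloor$ coordinates.*

**Proof:** Put $D=\lfloor n/K\rfloor$. For $D=0$ take one point. For $D\ge 1$, the closed subsets which do not span $D$ coordinates form an admissible family, by naturality, continuity, and additivity of cohomology. If the claim fails, Lemma 4 covers $X$ by members $Z_1,\dots,Z_K$ of this family.

Let $|A|=n$, and choose disjoint sets $A_1,\dots,A_K\subset A$ of size $D$. The class $\mu_{A_c}$ vanishes on $(Z_c,Z_c\cap\partial_{A_c})$. By excision and exactness, its restriction to $X$ comes from $H^D(X,Z_c\cup(X\cap\partial_{A_c}))$. The product of these $K$ classes therefore comes from $H^*(X,X)=0$. Since $\mu_A$ is a multiple of this product, it vanishes on $(X,X\cap\partial_A)$. This holds for every such $A$, a contradiction. $\square$

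These lemmas will give $\ell(T)\ge D_T$. The further factor two in Theorem 2 is the cost of placing a polyhedron in a vector space. The following extension of the Borsuk–Ulam theorem shows that this cost becomes unavoidable as $K$ grows.

**Lemma 6** *Assume $Y\subset J^N$ spans $n$ coordinates. Let $\varphi:Y\to\mathbb R^s$ and $\psi_1,\dots,\psi_K:Y\to\mathbb R^l$ be continuous, where*

$$s+l(K+1)/2<n .$$

*Then one fiber of $\varphi$ contains, for every $c$, two points $x,x'$ with $\psi_c(x)=\psi_c(x')$ and $\|x-x'\|\ge2^{1-K}$.*

**Proof:** We look for $2^K$ points, indexed by the vertices of a $K$-dimensional cube, such that $\varphi$ is constant on all of them and $\psi_c$ is constant along every edge of direction $c$.

Extend the maps continuously to $J^N$. By compactness it suffices to find the points in an arbitrarily small polyhedral neighborhood of $Y$. Such a neighborhood also spans $n$ coordinates, so we may assume that $Y$ is a polyhedron.

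Let $A$ be a set of $n$ spanned coordinates and $\pi:J^N\to J^n$ the corresponding projection. Some class in $H_n(Y,Y\cap\partial_A)$ is mapped by $\pi$ to the fundamental class of $(J^n,\partial J^n)$. By Thom's theorem, every relative homology class modulo two is represented by a compact manifold with boundary [3]. We obtain a compact $n$-manifold $W$ and a map

$$\iota:(W,\partial W)\to(Y,Y\cap\partial_A)$$

such that $q=\pi\circ\iota$ has degree one modulo two.

Let $V=\mathbb F_2^K$, with unit vectors $e_c$. This group acts on families $(z_v)_{v\in V}$ by translating the index. For $S\subset\{1,\dots,K\}$ and a vector valued family put

$$\chi_S(v)=(-1)^{\sum_{i\in S}v_i},\qquad \hat z(S)=2^{-K}\sum_v\chi_S(v)z_v .$$

Then $z_v=\sum_S\chi_S(v)\hat z(S)$, and $V$ acts on $\hat z(S)$ through the character $\chi_S$. For $S\ne\emptyset$ call $\max S$ the level of $\chi_S$. We use the following result [4](Lemma 2.2):

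> For $i=1,\dots,K$, let $U_i$ and $U_i'$ be direct sums of characters of level $i$ with $\dim U_i'<\dim U_i$. Then $V$ acts freely on the product $M$ of the spheres of the $U_i$, and the vector bundle over $M/V$ associated with $\bigoplus_iU_i'$ has nonzero Euler class modulo two.

Let $U_i\subset(\mathbb R^n)^V$ be the span of the components of level $i$, so $\dim U_i=2^{i-1}n$. We realize $M$ as

$$M=\Big\{z\in(\mathbb R^n)^V:\ \hat z(\emptyset)=0,\ \max_{S:\,\max S=i}\|\hat z(S)\|=2^{-K}\text{ for }i=1,\dots,K\Big\}.$$

On $M$ we have $\|z_v\|\le(2^K-1)2^{-K}<1$. Hence $M$ lies in the open set $O$ of interior points of $(J^n)^V$ with trivial stabilizer.

Let $\tilde O$ and $\tilde M$ be the preimages of $O$ and $M$ under the product map $q^V:W^V\to(J^n)^V$. The map $\tilde O\to O$ is a proper map of manifolds without boundary, with degree one modulo two over every point. The action is free and the degree is local in the target, so the same holds for $\tilde O/V\to O/V$. By duality and naturality of the cap product [5](Chapter VIII), such a map induces an injection from the Čech cohomology of a compact set into that of its preimage. Thus

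$$H^*(M/V)\to H^*(\tilde M/V)\quad\text{is injective.} \tag{6}$$

For $\omega\in\tilde M$ put $x_v=\iota(\omega_v)$. Let $F(\omega)$ collect the Fourier coefficients of $(\varphi(x_v))_v$ at all $S\neq\emptyset$ and, for each $c$, those of $(\psi_c(x_v))_v$ at all $S\ni c$. Then $F$ is an equivariant map into a representation $\bigoplus_iU_i'$ with

$$\dim U_i'=\sum_{\max S=i}(s+l|S|)=2^{i-1}\Big(s+l\,\frac{i+1}2\Big)<2^{i-1}n .$$

By the quoted result and (6), the associated bundle over $\tilde M/V$ has nonzero Euler class. Therefore $F$ has a zero.

At this zero, $\varphi(x_v)$ is independent of $v$, and $\psi_c(x_v)=\psi_c(x_{v+e_c})$ for all $v$ and $c$. The family $z_v=\pi(x_v)$ lies in $M$. So for each $c$ there is a set $S\ni c$ with

$$2^{-K}=\|\hat z(S)\|\le\tfrac12\max_v\|z_v-z_{v+e_c}\|.$$

An index $v$ attaining the maximum gives the required pair $x_v,x_{v+e_c}$. $\square$

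**Theorem 7** *Assume $B\subset\mathbb R^m$ has nonempty interior, and take $d=m$ in (1). Then for $T\ge1$*

$$\max\Big\{D_T,\ \frac{2(n_T-K+1)}{K+1}\Big\}\ \le\ \ell(T)\ \le\ 2D_T+1 .$$

*If $J^m\subset B$, the lower bound holds for every network of type $\kappa$ which separates at distance $2^{1-K}$.*

**Proof:** The upper bound is Theorem 2. After an affine change of the labels we may assume $J^m\subset B$. Let $\tilde g_y$ have encoding dimension $l$ and separate at distance $\delta=2^{1-K}$.

We construct compact sets $Y_t$ of complete trees of height $t$ with labels in $J^m$, such that $Y_t$ spans $D_t$ coordinates and $\tilde g_y$ is continuous on $Y_t$. Start with $Y_0=\{\bot\}$. The product $X_t=J^m\times Y_{t-1}^r$ spans $n_t$ coordinates, and

$$u(a,\tau_1,\dots,\tau_r)=(a,\tilde g_y(\tau_1),\dots,\tilde g_y(\tau_r))$$

is continuous on it. Lemma 5 gives a quiet set $Y_t\subset X_t$ which spans $D_t$ coordinates. On this set $\tilde g_y=g\circ u$ is continuous.

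If $l<D_T$, apply Lemma 6 to $Y_T$ with $s=0$ and the single map $\tilde g_y$. It yields two trees at distance at least $1$ with equal codes. Hence $l\ge D_T$.

For the second bound, consider the closed sets $Z\subset X_T$ which admit a continuous map to $\mathbb R^l$ taking different values at any two points of distance at least $\delta$. This family contains all quiet sets, and it is admissible. Property 1 is clear. For property 2, extend the map to $X_T$: the pairs at distance at least $\delta$ with equal values form a compact set disjoint from $Z\times Z$. For property 3, translate the two images apart.

By Lemma 4, the interiors of members $Z_1,\dots,Z_K$ cover $X_T$. Extend their maps to $\psi_1,\dots,\psi_K:X_T\to\mathbb R^l$, and take a subordinate partition of unity $\lambda_1,\dots,\lambda_K$. Suppose that

$$K-1+l(K+1)/2<n_T,$$

and apply Lemma 6 with $\varphi=(\lambda_1,\dots,\lambda_{K-1})$. On the resulting fiber all $\lambda_c$ are constant, and one of them is positive. For this $c$ the fiber lies in $Z_c$. But it contains two points at distance at least $\delta$ with equal values of $\psi_c$, a contradiction. $\square$

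In particular, $\ell(T)$ has the order of $D_T+1$. Its growth is decided by comparing $K$ with the fan-out.

**Corollary 8** *Assume $B\subset\mathbb R^m$ has nonempty interior. If $m<K$, then $\ell(T)=1$ for all $T$. If $m\ge K$, then for fixed $m$, $r$, $K$ and $T\to\infty$*

$$\ell(T)=\begin{cases}\Theta\big((r/K)^T\big)&\text{if }K<r,\\ \Theta(T)&\text{if }K=r,\\ \Theta(1)&\text{if }K>r.\end{cases}$$

*For $r=1$, $K\ge2$, and $T\ge m$,*

$$\frac{2K}{K+1}\Big(\frac m{K-1}-1\Big)\ \le\ \ell(T)\ \le\ \frac{2(m-1)}{K-1}+1 .$$

**Proof:** If $m<K$, all $D_t$ vanish. Let $m\ge K$. For $K<r$ we have $D_1\ge1$ and

$$(r/K)D_t\le D_{t+1}\le(r/K)D_t+m/K.$$

For $K=r$ we have $D_T=T\lfloor m/K\rfloor$. For $K>r$ use (2). Theorem 7 gives the three rates.

For $r=1$, $K\ge 2$, and $T\ge m$, formula (2) gives $n_T=m+D_\infty$ with $D_\infty\ge m/(K-1)-1$. Thus $n_T-K+1\ge K\big(m/(K-1)-1\big)$, and Theorem 7 applies again. $\square$

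For long sequences and one perceptron we obtain

$$4(m-1)/3\le\ell(T)\le2m-1.$$

If both $K$ and $m/K$ tend to infinity, then $\ell(T)=(2+o(1))\,m/K$ for $T\ge m$. In this range, $k$ perceptrons in one layer require about $2m/k$ context neurons, whereas $k$ perceptrons in series require about $2m/2^k$.

For binary trees and $m\ge2$, the encoding dimension is $\Theta(2^T)$ without perceptrons, $\Theta(T)$ with one, and bounded with two. The cases with $K=1$ are the growth rates of [8, 9].

## 5 Label sets which attain the upper bound

Corollary 3 uses only the dimension of the label set. We show that, as a bound in terms of this dimension, it can be improved by at most one, and not at all for a single perceptron.

Let $\Gamma\subset\mathbb R^6$ be the graph $K_{3,3}$, with the six unit vectors as vertices and straight edges. Points on disjoint edges have distance at least $1/2$. The label set will be the $d$-dimensional polyhedron $\Gamma^d$.

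For a compact subset $Y$ of a Euclidean space put

$$F(Y)=\{(x,x')\in Y^2:\|x-x'\|\ge1/2\}.$$

The group $G=\mathbb Z/2$ acts by exchanging the two points. We write $H_G^*$ for Borel equivariant Čech cohomology, which is an algebra over $H_G^*(\mathrm{point})=\mathbb F_2[w]$. Let $e(Y)$ be the least $e\ge0$ such that $w^e=0$ in $H_G^*(F(Y))$. This is a version of the van Kampen obstruction [10] at a fixed scale.

If a continuous $\psi:Y\to\mathbb R^l$ separates all pairs in $F(Y)$, then normalizing $\psi(x)-\psi(x')$ gives an equivariant map $F(Y)\to S^{l-1}$. Hence $e(Y)\le l$. In particular, $e(Y)$ is finite.

The embedding dimensions of products of graphs are known [16]. We need a product inequality in which one factor is an arbitrary compact set, because that factor will depend on the network.

**Lemma 9** *For every nonempty compact $Y$, $\ e(Y\times\Gamma)\ge e(Y)+2$.*

**Proof:** We first construct three discs in $\Gamma^2$. Name the two sides of $\Gamma$ by $\{a_\nu:\nu\in\mathbb Z/3\}$ and $\{b_1,b_2,b_3\}$. For fixed $\nu$, the twelve segments

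$$[a_\nu,b_i]\times\{b_j\},\qquad \{b_j\}\times[a_\nu,b_i]\qquad(i\ne j)$$

form a circle $S_\nu\subset F(\Gamma)$, on which $G$ acts as a half turn. Coning linearly to $(a_\nu,a_\nu)$ gives an equivariant map

$$j_\nu:(\Delta,\partial\Delta)\to(\Gamma^2,F(\Gamma)),$$

where $\Delta$ is the plane disc with the antipodal action. Modulo two,

$$\partial\sum_\nu\sum_{i\ne j}[a_\nu,b_i]\times[a_{\nu+1},b_j]=S_0+S_1+S_2,$$

because each boundary segment whose constant component is an $a$-vertex occurs twice. All these squares lie in $F(\Gamma)$. Hence the sum of the three discs in $H_2(\Gamma^2,F(\Gamma))$ is the image of an absolute class $z\in H_2(\Gamma^2)$.

Put $e=e(Y\times\Gamma)$. Since

$$F(Y\times\Gamma)=\big(F(Y)\times\Gamma^2\big)\cup\big(Y^2\times F(\Gamma)\big),$$

the class $w^e$ on $Y^2\times\Gamma^2$ is the image of some

$$\xi\in H_G^e\big((Y^2,F(Y))\times(\Gamma^2,F(\Gamma))\big).$$

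By the Thom isomorphism, $(\mathrm{id}\times j_\nu)^*\xi$ is the product of the Thom class of $\Delta$ with a class $\eta_\nu\in H_G^{e-2}(Y^2,F(Y))$. Let $\eta$ be the image of $\eta_0+\eta_1+\eta_2$ in $H_G^{e-2}(Y^2)$. It vanishes on $F(Y)$, so it remains to show $\eta=w^{e-2}$.

The Thom class restricts to $w^2$ at the center of $\Delta$. Therefore

$$w^2\eta=3w^e=w^e\quad\text{in }H_G^*(Y^2).$$

This class is nonzero because $Y^2$ has a fixed point, so $e\ge2$. If we forget the action, $\eta$ becomes the slant product of the ordinary class underlying $w^e$ with $z$. That ordinary class is zero. By the Gysin sequence, $\eta=w\theta$ for some $\theta$. Consequently $e\ge3$ and

$$w^3(\theta-w^{e-3})=0.$$

In $H_G^*(Y^2)$, every class annihilated by a power of $w$ is annihilated by $w$ itself. For a polyhedron this follows from the isomorphism of $\mathbb F_2[w]$-modules

$$H_G^*(Y^2)\cong H^*\big(G;H^*(Y)\otimes H^*(Y)\big),$$

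see [1](Section IV.1), since the coefficient module is a sum of trivial and free modules. For compact $Y$ it follows by continuity. Hence $w(\theta-w^{e-3})=0$, i.e. $\eta=w^{e-2}$. $\square$

**Theorem 10** *Let $B=\Gamma^d$ with $d\ge1$, and let $r=1$, $K\ge2$, and $T\ge2d$. Then*

$$\left\lfloor\frac{2d-1}{K-1}\right\rfloor\ \le\ \ell(T)\ \le\ 2\left\lfloor\frac{d-1}{K-1}\right\rfloor+1 .$$

*The two bounds differ by at most one, and they coincide if $K-1$ divides $d$. In particular, $\ell(T)=2d-1$ for one perceptron.*

**Proof:** The upper bound is Corollary 3, and the comparison of the bounds is elementary. For $d<K$ the lower bound is at most $1$. So assume $d\ge K$.

We first prove an analogue of Lemma 5: if $E=\lfloor e(X)/K\rfloor\ge2$, then some quiet $Z\subset X$ has $e(Z)\ge E$.

The closed sets with $e(Z)\le E-1$ form an admissible family. Properties 1 and 2 follow from naturality and continuity. For disjoint $Z$ and $Z'$, the space $F(Z\cup Z')$ is the disjoint union of $F(Z)$, $F(Z')$, and two pieces exchanged by $G$. On those two pieces $w=0$. As $E-1\ge1$, property 3 follows.

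Suppose this family contains all quiet sets. Lemma 4 then provides members $Z_1,\dots,Z_K$ and a subordinate partition of unity $\lambda=(\lambda_1,\dots,\lambda_K)$ on $X$. The set

$$R=\{(x,x')\in F(X):\lambda(x)=\lambda(x')\}$$

is covered by the $F(Z_c)$. By the cup product argument of Lemma 5, the class $w^{K(E-1)}$ vanishes on $R$, and hence on a closed invariant neighborhood of $R$. Outside the interior of this neighborhood, $\lambda(x)-\lambda(x')$ is an odd map without zeros into a vector space of dimension $K-1$. So $w^{K-1}$ vanishes there. Taking the product once more gives $e(X)\le KE-1$, a contradiction.

Now let $\tilde g_y$ have encoding dimension $l$ and separate at distance $1/2$. Put

$$E_0=0,\qquad E_t=\lfloor(E_{t-1}+2d)/K\rfloor.$$

Then $E_t\ge2$ for $t\ge1$. We construct nonempty compact sets $Y_t\subset B^t$ with $e(Y_t)\ge E_t$ on which $\tilde g_y$ is continuous, starting from $Y_0=\{\bot\}$. Applying Lemma 9 $d$ times gives

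$$e(Y_{t-1}\times B)\ge E_{t-1}+2d.$$

The input of $g$ is continuous on this product. Hence the claim above yields a quiet subset $Y_t$ with $e(Y_t)\ge E_t$.

Since $\tilde g_y$ is continuous on $Y_T$ and separates the pairs in $F(Y_T)$, we get $l\ge E_T$. By (2) with $2d$ in place of $d$, we have $E_T=\lfloor(2d-1)/(K-1)\rfloor$. $\square$

## 6 Conclusion

The linear lower bound on the encoding dimension holds only as long as the recursive part is entirely continuous. One perceptron replaces it by the bound $2d-1$, which is the best possible in terms of the dimension $d$ of the labels. For trees whose labels fill an open set of dimension at least $K$, the encoding dimension stays bounded exactly if $K$ exceeds the fan-out.

Two questions remain open. For cubes, our bounds on long sequences differ in the leading term by the factor $(K+1)/K$. With one perceptron we do not know where between $4m/3$ and $2m$ the leading term lies. Furthermore, the construction stores prototypes for all inputs, so its hidden layers may be very large, and their size depends on the height and the accuracy. It would be useful to know for which classes of smooth functions a bounded encoding dimension can be combined with hidden layers of moderate size.
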